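# How Disturbance Geometry Limits Observer-Based Safe Control of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-feedback control barrier function must reject the disturbance, while an observer-robust one must reject the observer's correction term. We ask how accurate an observer can be if its correction must stay within $\varepsilon$ of the disturbance set. For chains of $r$ vector integrators with output noise bounded by $\bar v$, the answer depends on the shape of that set. For every compact convex set containing the origin, a partly projected high-gain observer estimates the last state with error $O((\bar v/\sqrt\varepsilon)^{1/r})$. For Euclidean balls of dimension at least two this order is optimal among all causal estimators, and linear estimators cannot attain it. For $r=1$ in the plane, the least error equals, up to a logarithmic factor, $\bar v$ times the number of vertices needed to approximate the set within $\varepsilon$. For $r=1$ and balls of growing dimension, we find the exact constant.

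The observer also tolerates a matched Lipschitz nonlinearity. A Lipschitz robust barrier with slack $\sigma$ then still certifies safety under estimate feedback, provided the noise and initial error are at most $c\,\sigma^{r+1/2}$ and the estimate starts $O(\sigma)$ inside the safe set. The constant does not depend on the barrier's curvature or the controller's gain, and no guarantee with this uniformity has a smaller exponent.

## I. Introduction

A safety certificate is useful only if the actuators can deliver the inputs it calls for. With the state available, a robust Control Barrier Function (CBF) [2], [3] calls for enough input to overcome the disturbance. For output feedback, Agrawal and Panagou [1] introduced Observer-Robust CBFs, which keep the estimate inside a tightened safe set. The disturbance does not appear in their constraint. Its place is taken by the observer's correction, which responds to both disturbance and noise and can be much larger than either. How much larger than the disturbance does the correction have to be?

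Existing safety filters generally take the estimator as given. The second method of [1] and those of [4]–[6] impose the barrier inequality on a whole set of possible states. The output-feedback backup CBFs of [7] guarantee feasibility under input bounds. They treat plants without process disturbance, and their general construction assumes a robustness margin proportional to the Lipschitz constant of the backup controller. In estimation, the best accuracy for the last state of a scalar chain has order $\bar v^{1/r}$, which suitable differentiators attain [8], [9]. Running one differentiator per axis, however, treats a ball of disturbances as a box. With two axes this overstates the disturbance by 41%, however small the noise.

The closest results concern first-order pursuit. Rote [10] showed that a target located with bounded error can escape an equally fast pursuer in the Euclidean plane, but not under polyhedral speed constraints. Klein and Suri [11], using a relative error model, found a sufficient Euclidean speed advantage and matched it up to a constant factor. These works contain the first-order contrast between discs and polytopes, and the two-branch evasion move that we use.

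Our contribution is to determine the trade-off between correction and accuracy beyond those cases. One observer, of the same order as the plant, is shown to work for every convex disturbance set and every chain length (Theorems 1 and 2). Round sets are the worst case and produce a half-integer exponent (Theorem 3). For first-order planar systems, we determine the trade-off of every convex body up to a logarithm, and prove a converse to Rote's polyhedral theorem (Theorem 4). For first-order systems with a ball of high dimension, we obtain the exact constant (Theorem 5).

## II. Preliminaries and Background

*Notation.* The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ is its closed unit ball, and $\mathcal D_\varepsilon=\mathcal D+\varepsilon\mathcal B$. The Euclidean projection onto $\mathcal D$ is $\Pi$, and $q(\eta)=\eta-\Pi(\eta)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may change between lines.

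*1) System.* Let $x=(x_1,\dots,x_r)$ with $x_i\in\mathbb R^p$, and

$$
\dot x_i=x_{i+1}\ \ (i<r),\qquad \dot x_r=F(x,u)+d(t),\qquad y=x_1+v(t). \tag{1}
$$

Here $F(x,u)=f(x)+g(x)u$ is $\ell$-Lipschitz in $x$ for every $u\in\mathcal U$. The signals $d,v$ are piecewise continuous, with $d(t)\in\mathcal D$ and $\|v(t)\|\le\bar v$ for some $\bar v>0$. The set $\mathcal D$ is compact and convex, contains $0$, and is scaled so that $\mathcal D\subset\mathcal B$. An observer with *correction* $w=(w_1,\dots,w_r)$ is

$$
\dot{\hat x}_i=\hat x_{i+1}+w_i\ \ (i<r),\qquad \dot{\hat x}_r=F(\hat x,u)+w_r. \tag{2}
$$

We write $\Phi(x,u)=(x_2,\dots,x_r,F(x,u))$, so that $\dot{\hat x}=\Phi(\hat x,u)+w$.

*2) Safety.* The state must remain in $\mathcal S=\{x:h(x)\ge0\}$ for as long as the solution exists. The function $h$ is continuously differentiable and $\gamma_h$-Lipschitz, with $\gamma_h>0$.

*3) Control Barrier Functions.* Fix a rate $\gamma>0$. For a constant error bound $\|x-\hat x\|\le M$, the observer-robust constraint of [1] reads

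$$
\langle\nabla h(\hat x),\Phi(\hat x,u)+w\rangle\ge-\gamma\,\big(h(\hat x)-\gamma_hM\big). \tag{3}
$$

We want its feasibility to follow from a state-feedback certificate.

**Definition 1.** The function $h$ is a *robust CBF with slack* $\sigma$ if, for each $x\in\mathcal S$, the set $K_\sigma(x)$ of inputs $u\in\mathcal U$ satisfying

$$
\langle\nabla h(x),\Phi(x,u)\rangle+\min_{d\in\mathcal D}\langle\nabla_{x_r}h(x),d\rangle\ge-\gamma h(x)+\gamma_h\sigma
$$

is nonempty.

The slack has to pay for the error $M$ and for the distance from $w$ to $\{0\}\times\mathcal D$. To isolate the conflict between these two costs, consider the plain chain.

**Definition 2.** Let $F=0$ and $x(0)=0$. An *estimator* is any deterministic causal map from $y$ to a locally integrable signal $w_r$, with estimate $\hat x_r(t)=\int_0^t w_r$. It has *excess* $\varepsilon$ if $w_r$ always takes values in $\mathcal D_\varepsilon$. Its *error* is the supremum of $\|x_r(t)-\hat x_r(t)\|$ over $t$, $d$ and $v$. The infimum of the errors of estimators with excess $\varepsilon$ is $E_r(\mathcal D,\varepsilon)$.

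**Problem 1.** Determine $E_r(\mathcal D,\varepsilon)$, and find how much noise a given slack $\sigma$ can tolerate.

Rescaling time shows that $E_r$ is proportional to $\bar v^{1/r}$. It also has a meaning that involves no observer. Take

$$
F(x,u)=u,\qquad \mathcal U=-\mathcal D_\varepsilon,\qquad x(0)=0. \tag{4}
$$

Subtracting the $r$-fold integral of $u$ from $y$ gives the output of the uncontrolled chain. The substitution $w_r=-u$ therefore identifies well-posed causal controllers with estimators. So $E_r$ is the infimum of the radii $R$ for which *some* output-feedback controller maintains $\|x_r\|\le R$.

## III. Main Results

### A. An observer for every convex set

Choose $T,\kappa\in(0,1]$ and set

$$
\begin{aligned}
\eta&=\frac{y-\hat x_1}{T^r},\qquad \varphi(\eta)=\Pi(\eta)+\kappa\,q(\eta),\\
w_i&=T^{r-i}\left[\binom{r-1}{i}\eta+\binom{r-1}{i-1}\varphi(\eta)\right].
\end{aligned} \tag{5}
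$$

In particular $w_r=\varphi(\eta)$. For $\kappa=1$, Pascal's rule turns (5) into the classical high-gain observer with all poles at $-1/T$ [12]. For small $\kappa$, one of the two terms in Pascal's rule is nearly projected onto $\mathcal D$.

Saturated innovations have been used before to reject outliers [13], and steering a model that shadows the plant goes back to control with a guide [14]. The particular split in (5) makes the leading effect of the noise quadratic.

**Theorem 1.** *There is a constant $C_r\ge1$, depending only on $r$, with the following property. Suppose $C_r\ell T\le\kappa$ and $\|x(0)-\hat x(0)\|\le\delta$, and let*

$$
W(t)=1+\frac{\bar v+\delta e^{-\kappa t/(4T)}}{\sqrt\kappa\,T^r}.
$$

*Then, for every input with values in $\mathcal U$, the observer (2), (5) satisfies*

$$
\|x-\hat x\|\le C_rTW,\qquad \|w_i\|\le C_rTW\ \ (i<r),\qquad \operatorname{dist}(w_r,\mathcal D)\le C_r\kappa W. \tag{6}
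$$

*Proof.* *First, we prove a projection inequality.* For $d\in\mathcal D$ and any $\zeta,\eta$,

$$
\langle q(\zeta),d-\Pi(\eta)\rangle\le\tfrac14\|\zeta-\eta\|^2. \tag{7}
$$

Indeed, $\langle q(\zeta),d-\Pi(\zeta)\rangle\le0$ and $\langle q(\eta),\Pi(\zeta)-\Pi(\eta)\rangle\le0$. The left side of (7) is thus at most $\langle q(\zeta)-q(\eta),\Pi(\zeta)-\Pi(\eta)\rangle$. These two vectors sum to $\zeta-\eta$, which gives (7).

*Second, we decompose the error.* Let a prime denote differentiation in $\tau=t/T$. Put

$$
\xi_i=\frac{x_i-\hat x_i}{T^{r-i+1}},\qquad \tilde v=\frac v{T^r},\qquad \Delta=F(x,u)-F(\hat x,u).
$$

Then $\|x-\hat x\|\le T\|\xi\|$, $\|\xi(0)\|\le\delta/T^r$, $\eta=\xi_1+\tilde v$, and $\xi_r'=d+\Delta-\varphi(\eta)$. The variables $\psi_i=\xi_i-\binom{r-1}{i-1}\xi_r$ satisfy $\psi_r=0$ and

$$
\psi_i'=\psi_{i+1}-\binom{r-1}{i}(\psi_1+\tilde v)-\binom{r-1}{i-1}(d+\Delta),\qquad i<r. \tag{8}
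$$

The nonlinearity $\varphi$ has cancelled, and the characteristic polynomial of (8) is $(1+s)^{r-1}$.

Let $G$ and $J$ be the filters with transfer functions $G(s)=(1+s)^{1-r}$ and $J(s)=(1-G(s))/s$, started at rest. Taking Laplace transforms in (8) gives $\psi_1+\tilde v=n-J(d+\Delta)$, where $n$ is $s^{r-1}G\tilde v$ plus the free response of $\psi_1$. With $\zeta=\xi_r-J(d+\Delta)$ we obtain

$$
\eta=\zeta+n,\qquad \zeta'=Gd+G\Delta-\varphi(\eta).
$$

The impulse response of $G$ is a probability measure and $0\in\mathcal D$, so $Gd\in\mathcal D$.

Let $Q=\|q(\zeta)\|$. The gradient of $\frac12\|q\|^2$ is $q$, which is 1-Lipschitz. Hence (7) yields

$$
\tfrac12(Q^2)'\le\tfrac14\|n\|^2+Q\,(\|G\Delta\|+\kappa\|n\|)-\kappa Q^2,
$$

and by Young's inequality,

$$
(Q^2)'\le-\kappa Q^2+\tfrac12\|n\|^2+\kappa^{-1}(\|G\Delta\|+\kappa\|n\|)^2. \tag{9}
$$

*Finally, we close the estimate.* On any compact interval $[0,\tau_1]$ of existence, let $m=\max\|\xi\|/W$ and $b=1+\ell Tm/\kappa$. Then $\|\Delta\|\le\ell TmW\le\kappa bW$. As a function of $\tau$, the weight satisfies

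$$
W(\tau-\theta)\le e^{\kappa\theta/4}W(\tau),\qquad 0\le\theta\le\tau. \tag{10}
$$

Apart from feedthrough terms, the impulse responses of (8) and of the filters above are bounded by $Ce^{-\tau/2}$. By (10), each maps signals bounded by $W$ to signals bounded by $CW$. The noise $\tilde v$ and the free response of (8) are bounded by $C\sqrt\kappa\,W$. Therefore

$$
\|n\|\le C\sqrt\kappa\,W,\qquad \|G\Delta\|\le C\kappa bW,\qquad \|\psi\|+\|J(d+\Delta)\|\le CbW.
$$

Now (9) gives $(Q^2)'\le-\kappa Q^2+C\kappa b^2W^2$. Integrating with (10) and $Q(0)\le\delta/T^r$, we get $Q\le CbW$. Since $\|\zeta\|\le1+Q$, it follows that

$$
m\le C_0\,(1+\ell Tm/\kappa)
$$

for some $C_0$ depending only on $r$. If $2C_0\ell T\le\kappa$, then $m\le2C_0$, and so $\|\eta\|\le CW$. The bounds (6) follow from $\|\varphi(\eta)\|\le\|\eta\|$ and $\operatorname{dist}(\varphi(\eta),\mathcal D)\le\kappa\|\eta\|$. ∎

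**Theorem 2.** *There is $c>0$, depending only on $r,\ell,\gamma$, such that the following holds. Let $h$ be a robust CBF with slack $\sigma\in(0,1]$, let $M=\sigma/(1+\gamma)$, and suppose*

$$
\bar v\le c\,\sigma^{r+1/2},\qquad \|x(0)-\hat x(0)\|\le c\,\sigma^{r+1/2}.
$$

*Then (5) can be tuned so that, at all times, $\|x-\hat x\|\le M$ and every $u\in K_\sigma(\hat x)$ satisfies (3).*

*In particular, let $\pi$ be a locally Lipschitz, $\mathcal U$-valued feedback with $\pi(x)\in K_\sigma(x)$ on $\mathcal S$. If $h(\hat x(0))\ge\gamma_hM$, then $u=\pi(\hat x)$ keeps $x$ in $\mathcal S$.*

*Proof.* Take $T=c_1\sigma$, $\kappa=C_r(1+\ell)T$ and $c=c_1^{r+1/2}$. Since $\kappa\ge T$, we have $W\le3$. For $c_1$ small in terms of $r,\ell,\gamma$, we have $\kappa\le1$, and (6) bounds both $\|x-\hat x\|$ and $\operatorname{dist}(w,\{0\}\times\mathcal D)$ by $M$. For $u\in K_\sigma(\hat x)$, the left side of (3) is then at least

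$$
-\gamma h(\hat x)+\gamma_h(\sigma-M)=-\gamma\,(h(\hat x)-\gamma_hM).
$$

Thus $H=h(\hat x)-\gamma_hM$ obeys $\dot H\ge-\gamma H$ while $\hat x\in\mathcal S$. So $H$ stays nonnegative, $\hat x$ stays in the interior of $\mathcal S$, and $h(x)\ge H\ge0$. ∎

*Remark 1.* For a fixed Lipschitz $\pi$, estimates of accuracy $O(\bar v^{1/r})$ already give a noise tolerance of order $\sigma^r$, but the constant deteriorates with the gain of $\pi$. Theorem 2 uses no Lipschitz constant of $\pi$ or of $\nabla h$. Its exponent is optimal in this uniform sense, as we show next.

### B. Round sets are the worst case

A disturbance can hide briefly at either end of a chord of $\mathcal D$. If the chord is close to the boundary, this forces a nearly flat piece in the set of possible errors. Many such pieces require a long perimeter.

For a unit vector $\nu$ in a plane, let $A(\nu,\beta)$ be the closed arc of directions within angle $\arctan\beta$ of $\nu$.

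**Lemma 1.** *Let an estimator have excess $\varepsilon\ge0$ and error $R<\infty$, and let $V\subset\mathbb R^p$ be a two-dimensional subspace. There is a measure $\mu$ on the unit circle of $V$, of mass at most $2\pi R$, with the following property.*

*Let $a,b\in\mathcal D\cap V$ with $L=\|b-a\|>0$. Let $\nu\in V$ be a unit normal to $b-a$, and let $z=\max_{d\in\mathcal D}\langle\nu,d-a\rangle$ be the depth of this chord. Then, for all $\beta>0$,*

$$
\mu(A(\nu,\beta))\ge\left(\frac{2\,r!\,\bar v}{L}\right)^{1/r}\left(L-\frac{2(z+\varepsilon)}\beta\right). \tag{11}
$$

*Proof.* Project onto $V$ all errors $x_r(t)-\hat x_r(t)$ that occur for some $t,d,v$. Let $\mathcal K$ be their closed convex hull and $H$ its support function. Let $\mu$ be the perimeter measure of $\mathcal K$, which assigns to a set of directions the length of boundary whose outer normal lies in that set. Since $\mathcal K\subset R\mathcal B$, its mass is at most $2\pi R$.

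Take any history, ending with projected error $e$. Continue it for time $\tau=(2\,r!\,\bar v/L)^{1/r}$ with either $d=a$ or $d=b$. In both cases let $y$ be the value that $x_1$ would take under $d=(a+b)/2$. This requires noise of size at most $L\tau^r/(2\,r!)=\bar v$.

The estimator responds identically in both cases, with a mean correction in $\mathcal D_\varepsilon$. If $\bar w$ is the projection of that mean onto $V$, then

$$
e+\tau(a-\bar w)\in\mathcal K,\qquad e+\tau(b-\bar w)\in\mathcal K.
$$

Let $\omega=(b-a)/L$. Pair these points with $\nu-\beta\omega$ and $\nu+\beta\omega$ respectively, add, and take the supremum over $e$. Since $\langle\nu,\bar w-a\rangle\le z+\varepsilon$,

$$
H(\nu+\beta\omega)+H(\nu-\beta\omega)-2H(\nu)\ge\tau\,\big(\beta L-2(z+\varepsilon)\big).
$$

If $k_\pm$ maximize $\langle\nu\pm\beta\omega,\cdot\rangle$ on $\mathcal K$, the left side is at most $\beta\|k_+-k_-\|$. The boundary arc from $k_-$ to $k_+$ has its normals in $A(\nu,\beta)$, so $\|k_+-k_-\|\le\mu(A(\nu,\beta))$. ∎

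**Theorem 3.** *Let $0<\varepsilon\le1$.*

*(a) For every $p$ and $\mathcal D$, $\ E_r(\mathcal D,\varepsilon)\le C\,(\bar v/\sqrt\varepsilon)^{1/r}$.*

*(b) If $\mathcal D$ contains the unit disc of a two-dimensional subspace, then*

$$
E_r(\mathcal D,\varepsilon)\ge\frac18\left(\frac{r!\,\bar v}{\sqrt{2\varepsilon}}\right)^{1/r}.
$$

*(c) For each $p\ge2$ and $0<\sigma\le1/2$, there are a system, barrier and feedback as in Theorem 2, with $\ell=0$ and $\gamma=\gamma_h=1$, for which no causal output-feedback controller is safe once $\bar v>C\sigma^{r+1/2}$. This holds even from the known initial state $x(0)=0$, where $h\ge\sigma$.*

*(d) If $\mathcal D$ contains two opposite unit vectors, every linear estimator with excess $\varepsilon$, time-varying or not, has error at least $c\,(\bar v/\varepsilon)^{1/r}$.*

*Proof.* (a) Apply Theorem 1 with $\ell=\delta=0$, $\kappa=\varepsilon/(2C_r)$ and $T^r=\bar v/\sqrt\kappa$, so that $W=2$. By scaling we may assume that $\bar v$ is small enough for $T\le1$.

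(b) Chords of the disc with depth $z=\varepsilon$ exist for every $\nu$ and satisfy $4\varepsilon\le L^2\le8\varepsilon$. Let $\tau=(2\,r!\,\bar v/L)^{1/r}$ and $\beta=8\varepsilon/L$. Then (11) gives $\mu(A(\nu,\beta))\ge\tau L/2$. The average of the left side over $\nu$ is at most $(\beta/\pi)\,2\pi R$. Hence $R\ge\tau L^2/(32\varepsilon)\ge\tau/8$, which proves (b).

(c) Use (4) with $\mathcal D=\mathcal B$ and $\varepsilon=2\sigma$, and take

$$
h(x)=4\sigma-\sqrt{\|x_r\|^2+\sigma^2},\qquad \pi(x)=-\frac{(1+2\sigma)\,x_r}{\max\{\|x_r\|,\sigma^2\}}.
$$

Under $\pi$, the worst-case derivative of $h$ is at least $-\sigma$ everywhere, and at least $\sqrt2\sigma$ when $\|x_r\|\ge\sigma$. When $\|x_r\|\le\sigma$ we have $h\ge2\sigma$. Thus $\pi(x)\in K_\sigma(x)$ on $\mathcal S$. A safe output-feedback controller would give $E_r(\mathcal B,2\sigma)\le4\sigma$, which by (b) forces $\bar v\le C\sigma^{r+1/2}$.

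(d) Let $\pm d_0$ be the unit vectors and $R$ the error. Fix a smooth nonconstant periodic function $\chi$ that vanishes near $0$ and has $|\chi|,|\chi^{(r)}|\le1$. The output $y^1=T^r\chi(t/T)d_0$ arises without noise, with $x_r=T\chi^{(r-1)}(t/T)d_0$. Choose $T=CR$ so that $x_r$ oscillates over a range of at least $4R$. The response $w^1$ to $y^1$ then has a long-run average of $|\langle d_0,w^1\rangle|$ of at least $c$.

The response $w^0$ to $d\equiv d_0$, $v\equiv0$ has a long-run average of $\langle d_0,w^0\rangle$ equal to $1$. Adding the admissible noise $\pm\bar vT^{-r}y^1$ and using linearity gives

$$
\langle d_0,w^0\rangle+\bar vT^{-r}|\langle d_0,w^1\rangle|\le1+\varepsilon.
$$

Averaging yields $c\bar v\le\varepsilon T^r$, as required. ∎

*Remark 2.* Suppose error and excess must both be $O(\sigma)$. By (d), Luenberger, Kalman and classical high-gain observers need $\bar v=O(\sigma^{r+1})$ on the plain chain with a ball. The projection gains half a power of $\sigma$. By (b), nothing can gain more when $p\ge2$.

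### C. Polytopes and planar sets

For planar $\mathcal D$, let $N(\varepsilon)$ be the least number of vertices of a convex polygon $\mathcal P$ with $\mathcal D\subset\mathcal P\subset\mathcal D_\varepsilon$. Thus $N(0)=\infty$ unless $\mathcal D$ is a polygon. The case $r=1$ of part (a) below is due to Rote [10]. We include a proof because part (b) needs a quantitative version.

**Theorem 4.** *(a) If $\mathcal D$ is a polytope, then $E_r(\mathcal D,0)\le C_{\mathcal D,r}\,\bar v^{1/r}$.*

*(b) Let $p=2$ and let $\mathcal D$ have nonempty interior. With absolute constants, for $0<\varepsilon\le1$,*

$$
\frac{c\,\bar v\,N(\varepsilon)}{\log(4/\varepsilon)}\le E_1(\mathcal D,\varepsilon)\le C\,\bar v\,N(\varepsilon).
$$

*Moreover, $\bar vN(0)/\pi\le E_1(\mathcal D,0)\le C\bar vN(0)$. In particular, for $r=1$ in the plane, bounded error with zero excess is possible if and only if $\mathcal D$ is a polygon.*

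*Proof.* *First, we construct first-order estimators.* Let $\mathcal P\supset\mathcal D$ be a polytope, and let $\mathcal K$ be a polytope with $0$ in its interior. Suppose that

> $(\ast)$ the outer normals of the facets of $\mathcal K$ that meet any one closed ball of radius $2\bar v$ have a common maximizer on $\mathcal P$.

For each center $\eta$, choose such a maximizer. It remains valid for nearby centers, since no further facet comes within distance $2\bar v$ of them. Sets of maximizers are convex, so a partition of unity gives a smooth map $\phi:\mathbb R^p\to\mathcal P$ such that $\phi(\eta)$ maximizes the normal of every facet within $2\bar v$ of $\eta$.

With $\dot{\hat x}=\phi(y-\hat x)$, the error obeys $\dot e=d-\phi(e+v)$. Whenever $e$ is within $\bar v$ of a facet with normal $\nu$, we have $\langle\nu,\dot e\rangle\le0$. Hence $e$ never leaves $\mathcal K$.

For (a), take $\mathcal P=\mathcal D$ and $\mathcal K=\lambda(\mathcal D+[-1,1]^p)$. By compactness, for a large enough ratio $\lambda/\bar v$, facets that meet one ball of radius $2\bar v$ share a point $\lambda(a+b)$, with $a\in\mathcal D$ and $b$ in the cube. Then $a$ is a common maximizer, which settles $r=1$.

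For general $r$, let $G_T=(1+Ts)^{1-r}$. The signal $G_Tx_r$ has its derivative in $\mathcal D$ and lies within $(r-1)T$ of $x_r$. It is measured by $s^{r-1}G_Ty$ with error at most $(2/T)^{r-1}\bar v$. Applying the first-order estimator to it, with $T=\bar v^{1/r}$, proves (a).

For the upper bounds in (b), let $\mathcal P$ be an approximating polygon with $N=N(\varepsilon)$ vertices. Let $\mathcal K$ be the Minkowski sum of $[-N\lambda,N\lambda]^2$ and $N$ centered segments of length $\lambda$, one parallel to each edge of $\mathcal P$. Every edge normal of $\mathcal P$ is an edge normal of $\mathcal K$. So the normals of adjacent edges of $\mathcal K$ have a common maximizer on $\mathcal P$.

Since $N\lambda\mathcal B\subset\mathcal K\subset2N\lambda\mathcal B$, distance along $\partial\mathcal K$ is at most an absolute constant times Euclidean distance. Every edge has length at least $\lambda$, so nonadjacent edges are at least $c\lambda$ apart. Thus $(\ast)$ holds with $\lambda=C\bar v$, and the error is at most $2N\lambda$.

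*Second, we prove the lower bound for $\varepsilon>0$.* Cut $\partial\mathcal D$ at four points that are extreme in the coordinate directions. Each resulting arc is monotone in both coordinates. So each of its subarcs lies in the axis-parallel rectangle that has the subarc's chord as a diagonal. The subarc therefore projects orthogonally onto its chord, and its greatest distance from the chord is at most half the chord's length.

Divide each of the four arcs into consecutive subarcs for which this distance is exactly $\varepsilon/2$, leaving at most one shallower remainder. Let there be $k$ full subarcs in total. Their chords have depth $\varepsilon/2$, lengths $L_j\in[\varepsilon,2]$ and outer normals $\nu_j$. Adding $[-\varepsilon/2,\varepsilon/2]^2$ to the convex hull of the cut points gives a polygon between $\mathcal D$ and $\mathcal D_\varepsilon$. Hence $N(\varepsilon)\le k+8$.

Consider a direction at angle less than $\arctan(\varepsilon/(2L_j))$ from $\nu_j$. In this direction, the point of subarc $j$ farthest from its chord lies strictly beyond both endpoints. By convexity, all its maximizers on $\mathcal D$ are interior to that subarc. These open sets of directions are therefore disjoint for different $j$.

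Among chords with $L_j\in[\Lambda,2\Lambda)$, the normals are thus at least $\varepsilon/(4\Lambda)$ apart in angle. So the arcs $A(\nu_j,6\varepsilon/L_j)$ of this class cover each direction at most $49$ times. By (11) with $r=1$, each has $\mu$-measure at least $\bar v$. Summing over the dyadic classes gives

$$
k\bar v\le CR\log(4/\varepsilon).
$$

Also $R\ge\bar v$, because the two continuations in Lemma 1 end $2\bar v$ apart. Together these give the stated bound.

*Finally, let $\varepsilon=0$.* Let $a$ be a boundary point with a unique outer normal $\nu$. As $b\to a$ along the boundary, the chord's normal tends to $\nu$ and $z/L\to0$. Letting $\beta\to0$ slowly in (11) gives $\mu(\{\nu\})\ge2\bar v$. There are consequently at most $\pi R/\bar v$ such normals. A convex body is the intersection of its supporting half-planes at such points, so $N(0)\le\pi R/\bar v$. ∎

### D. The exact constant in high dimension

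The upper bound below is the direct-pursuit bound of [11, Thm. 3], restated for absolute noise and attained here by a smooth law. Our addition is the matching lower bound.

**Theorem 5.** *Let $r=1$, $\varepsilon>0$ and $R_*=\bar v\,(1+\varepsilon)/\sqrt{2\varepsilon+\varepsilon^2}$. Then $E_1(\mathcal B,\varepsilon)\le R_*$ for every $p$, and $E_1(\mathcal B,\varepsilon)\to R_*$ as $p\to\infty$.*

*Proof.* Let $\Gamma=\sqrt{R_*^2-\bar v^2}=R_*/(1+\varepsilon)$. With $e=x-\hat x$ and $\eta=y-\hat x$, take

$$
w=\frac{2R_*\,\eta}{\Gamma^2+\|\eta\|^2}.
$$

Then $\|w\|\le1+\varepsilon$. If $\|e\|\ge R_*$, the inequality $\|e-\eta\|\le\bar v$ gives $2\langle e,\eta\rangle\ge\Gamma^2+\|\eta\|^2$. Hence $\langle e,\dot e\rangle\le\|e\|-R_*$ there, and Grönwall's inequality keeps $\|e\|\le R_*$.

Conversely, suppose an estimator has error at most $R\in(\bar v,R_*)$. Choose $\theta,\tau>0$, independently of $p$, so small that $m=\bar v-\tau$ satisfies

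$$
(1+\varepsilon)\sqrt{1-m^2/R^2}\le1-\theta,\qquad \tau\le\theta m.
$$

Call a sphere in an affine subspace *ambiguous* if all its points are current states of admissible trajectories with one common output. Let $\rho$ be the root mean square distance from its points to $\hat x$. Then

$$
\rho^2=\text{radius}^2+\|\text{center}-\hat x\|^2\le R^2.
$$

The output $y\equiv0$ produces an ambiguous sphere of radius $m$, spanning $\mathbb R^p$, at time $m$.

Given an ambiguous sphere of radius at least $m$, cut it through its center by a hyperplane orthogonal to $\text{center}-\hat x$. All remaining points are at distance exactly $\rho$ from $\hat x$. Cut once more to reduce the radius to $m$. This uses at most two dimensions, and leaves the center at distance $\sqrt{\rho^2-m^2}$ from $\hat x$.

For time $\tau$, move every point at unit speed directly away from the present value of $\hat x$, and report the center as the output. The sphere is dilated by $1+\tau/\rho$, so its radius stays at most $m+\tau=\bar v$ and it remains ambiguous. The estimate moves by at most $(1+\varepsilon)\tau$. The new value $\rho_+$ therefore satisfies

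$$
\begin{aligned}
\rho_+^2&\ge(\rho+\tau)^2-2(1+\varepsilon)\,\tau\,(\rho+\tau)\sqrt{1-m^2/\rho^2}\\
&\ge\rho^2+2\theta\tau m-\tau^2\ \ge\ \rho^2+\tau^2.
\end{aligned}
$$

If $p\ge2R^2/\tau^2+3$, this step can be repeated until $\rho>R$, a contradiction. ∎

## IV. Examples

The following examples are analytic.

*1) Velocity-controlled vehicle.* Let $r=1$ and $\mathcal D=\mathcal B$, and allow a 10% excess. The observer with correction $(y-\hat x)/T$ has worst-case error $T+\bar v$ and worst-case correction $1+2\bar v/T$. It needs $T\ge20\bar v$, so its error is at least $21\bar v$. Theorem 5 gives less than $2.41\bar v$.

*2) Planar quadrotor.* With bounded thrust, the quadrotor model of [1] has the form (1) with $r=2$ and $p=3$. Its disturbance set is a disc in the plane of translational accelerations. The observer (5) becomes

$$
\dot{\hat x}_1=\hat x_2+T\,(\eta+\varphi(\eta)),\qquad \dot{\hat x}_2=F(\hat x,u)+\varphi(\eta).
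$$

For small noise and initial error at most $\bar v$, a slack of order $\bar v^{2/5}$ makes (3) feasible. On the double integrator with the same disc, error plus excess is at least of order $\bar v^{2/5}$ for every estimator, and at least of order $\bar v^{1/3}$ for every linear one.

*3) Intermediate exponents.* Let $\mathcal D$ be the convex hull of a closed subset $Z$ of the unit circle, with $0$ in its interior. Partition the circle into equal arcs of length about $\sqrt\varepsilon$. Then $N(\varepsilon)$ is comparable to the number of arcs that meet $Z$.

For the upper bound, keep the first and last point of $Z$ in each arc and add a small square, as in Theorem 4. For the lower bound, each $a\in Z$ forces a vertex into the cap $\{d\in(1+\varepsilon)\mathcal B:\langle a,d\rangle\ge1\}$. These caps are disjoint for points more than $3\sqrt\varepsilon$ apart.

If $Z$ has box dimension $\alpha$, it follows that $E_1(\mathcal D,\varepsilon)=\bar v\,\varepsilon^{-\alpha/2+o(1)}$. Every exponent between those of the polygon and the disc occurs.

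## V. Conclusion

For integrator chains, the price of keeping an observer's correction close to the disturbance set depends on the shape of that set. Projecting part of the innovation attains the best order possible over all convex sets, and lets robust barriers with slack be used under estimate feedback. We have not determined the trade-off of each individual convex set when $r\ge2$ or $p\ge3$, nor closed the logarithmic gap in Theorem 4. Theorem 2 also needs a small initial error and does not cover a large estimation transient.

## References

[1] D. R. Agrawal and D. Panagou, "Safe and robust observer-controller synthesis using control barrier functions," *IEEE Control Systems Letters*, 2023. arXiv:2211.14364.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, 2017.

[3] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, 2018.

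[4] S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, "Guaranteeing safety of learned perception modules via measurement-robust control barrier functions," *Conference on Robot Learning*, 2020.

[5] X. Tan, R. Nanayakkara, P. Tabuada, and A. D. Ames, "A duality-based optimization formulation of safe control design with state uncertainties," arXiv:2603.26999, 2026.

[6] R. Nanayakkara, A. D. Ames, and P. Tabuada, "A recursive CBF framework for safety under state uncertainty," arXiv:2609.18268, 2026.

[7] D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, "Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error," arXiv:2604.19893, 2026.

[8] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *International Journal of Control*, 2003.

[9] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

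[10] G. Rote, "Pursuit-evasion with imprecise target location," *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[11] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[12] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *International Journal of Robust and Nonlinear Control*, 2014.

[13] A. Alessandri and L. Zaccarian, "Stubborn state observers for linear time-invariant systems," *Automatica*, 2018.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.
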